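# Mass Unlearning with Precomputation: A Sharp Threshold for Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Langevin Unlearning (Inane et al., 2026) uses public data to certify the deletion of a constant fraction $c$ of a private dataset. We determine how little public data *any* algorithm can use to obtain the same certificate cheaply. The algorithm may spend the cost of $S$ training runs before the request arrives and store everything it sees. For $T$ steps of noisy gradient descent on smooth $M$-Lipschitz losses, the threshold for Rényi order $\alpha$ is

$$n^*=\frac{\sqrt\alpha}{1+\sqrt\alpha}\cdot\varphi\big(\Phi^{-1}(c)\big)\cdot\frac{n_{\rm priv}\,M\sqrt{\eta T/2}}{\sigma\log S}.$$

Here $\eta$ is the step size, $\sigma$ is the noise level, and $\varphi,\Phi$ are the standard normal density and distribution function. For large $S$, having $(1+\delta)n^*$ public points allows unlearning with **no gradient evaluation after the request**. With $(1-\delta)n^*$ public points, long training and low noise, every algorithm needs **$\Omega(T)$ sequential rounds of gradient evaluations** on some nonconvex instance. This holds even without distribution mismatch. For total variation, or for the opposite direction of the Rényi divergence, the leading factor becomes $1/2$.

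## 1 Introduction

Data protection law lets individuals withdraw their records from a trained model. Retraining honors such a request exactly, and certified unlearning seeks nearly the same distribution of models at lower cost. Large requests are especially difficult, because the influence of a constant fraction of the data does not shrink as the dataset grows.

Inane et al. (2026) address this with public records, which are never deleted. Their method, Asymmetric Langevin Unlearning (ALU), dilutes the forget set until learning and retraining are close, and then fine-tunes. They give a sufficient amount of public data for a certificate, and a computational advantage over retraining for strongly convex losses.

We ask how much of that public data is necessary. The answer cannot come from analyzing fine-tuning alone, since a provider who expects a request can prepare for it. We therefore allow arbitrary preparation and charge only for gradient evaluations.

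- We identify the quantity that governs the problem, a **deletion width** $W$ inversely proportional to the size of the retained dataset. The number of training runs needed in advance is $\exp((\kappa+o(1))W)$, for an explicit $\kappa$.
  - **Less public data.** A library of $S$ runs reduces the public data required by the composition bound by a factor of order $\log S$ (Theorem 3.1).
  - **Optimality.** No algorithm improves on this, even in the leading constant (Theorem 4.1, Corollary 4.2).
- The two directions of the Rényi divergence have different costs. We find $\kappa=\sqrt\alpha/(1+\sqrt\alpha)$ for the direction in the theorems of Inane et al., and $\kappa=1/2$ for the other.
- Allowing $K$ steps after the request multiplies the exponent by $\sqrt{1-K/T}$. This is optimal up to a factor in $K$ that depends only on the product of step size and smoothness.

## 2 Related work

### 2.1 Machine unlearning

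Sharding (Bourtoule et al., 2021) prepares for deletion by changing the learner. We keep the retraining distribution fixed. Ullah et al. (2021) store a noisy trajectory and use rejection sampling to decide whether it can be kept after a deletion. That is the closest algorithmic idea to ours. Its efficiency depends on learning and retraining being close in total variation, whereas here they may be almost singular.

Van Waerebeke et al. (2025) prove lower bounds on unlearning time for strongly convex losses. Their algorithms start from the old minimizer and have no access to the forget set. Regehr et al. (2026) bound the statistical cost of unlearning, and Radić et al. (2026) bound the memorization needed when the retained data is unavailable. Our lower bound permits unlimited memory, access to all records, and adaptive preprocessing.

### 2.2 Langevin Unlearning

Chien et al. (2024) certify noisy fine-tuning through log-Sobolev inequalities. Inane et al. (2026, Theorem 3.1) add public data and obtain a bound quadratic in $n_{\rm forget}/(n_{\rm pub}+n_{\rm priv})$. Chien and Li (2025) give convergent last-iterate privacy bounds without convexity. These results give sufficient conditions for particular procedures. We know of no earlier matching bounds on the public data needed by arbitrary procedures with precomputation.

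### 2.3 Coding and oracle complexity

For a *fixed* set of Gaussian means, the worst-case coding regret is at most the Gaussian width (McMullen, 1991; Mourtada, 2023). Mourtada also characterizes regret and redundancy up to constants, and Yagli et al. (2018) study Rényi redundancy on finite alphabets. Our Lemmas A.1 and B.1 concern means chosen adaptively by the trajectory, and give the sharp constant at every Rényi order above one.

Several ingredients are classical. The upper bound uses Bachelier's hedge of a call option, in the spirit of continuous-time prediction with experts (Freund, 2009), and simulation by rejection sampling (Harsha et al., 2007). The lower bound uses the feedback refinement of Schalkwijk and Kailath (1966), a high-dimensional logarithmically correlated field (cf. Fyodorov and Bouchaud, 2008), and chains of hidden directions (Nemirovski, 1994; Carmon et al., 2020).

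## 3 Unlearning with Precomputation

### 3.1 Preliminaries

**Notation.** Let $D=D_{\rm pub}\cup D_{\rm priv}$ and $N=n_{\rm priv}$. A request is a set $F\subset D_{\rm priv}$ of size $k=cN$, where $c\in(0,1)$ is fixed. It is chosen independently of the algorithm's randomness. The retained size is $n_r=n_{\rm pub}+N-k$. We write $\gamma=\varphi(\Phi^{-1}(c))$ and
$$D_\alpha(P\|Q)=\tfrac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha,\qquad\alpha>1.$$

**Problem Setting.** Each record has a differentiable $M$-Lipschitz loss $\ell_i$. Retraining runs projected noisy gradient descent (PNGD) from $\theta_0\sim\pi_0$:

$$\theta_{t+1}=\Pi_\Theta\Big[\theta_t-\frac{\eta}{n_r}\sum_{i\in D\setminus F}\nabla\ell_i(\theta_t)+\sqrt{2\eta\sigma^2}\,\xi_t\Big],\qquad \xi_t\sim\mathcal N(0,I).$$

Let $\pi_R$ be the law of $\theta_T$, and let $\pi_L$ be the corresponding law for the average loss on all of $D$.

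**Definition 3.1 (Unlearning scheme).** A query at $\theta$ returns every record's loss and gradient. An *$(S,K)$-scheme* makes at most $ST$ adaptive queries before seeing $F$. It then makes $K$ rounds of at most $ST$ parallel queries each, and outputs a model with law $\pi_U$. Memory, randomness and other computation are unrestricted.

ALU with $T-K$ learning steps and $K$ unlearning steps is a $(1,K)$-scheme. We consider three certificates, each required for every request.

| Certificate | Exponent $\kappa$ |
|---|---|
| $D_\alpha(\pi_R\Vert\pi_U)\le\varepsilon$ | $\sqrt\alpha/(1+\sqrt\alpha)$ |
| $D_\alpha(\pi_U\Vert\pi_R)\le\varepsilon$ | $1/2$ |
| $\mathrm{TV}(\pi_R,\pi_U)\le\varepsilon<1$ | $1/2$ |

**Definition 3.2 (Deletion width).** Set

$$m=\frac{M\sqrt{\eta/2}}{\sigma},\qquad \mu=\frac{m\sqrt T}{n_r},\qquad W=\gamma N\mu .$$

Thus $m$ is the largest gradient step, measured in standard deviations of the noise.

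Deleting $F$ changes the average gradient by at most $2Mk/(n_{\rm pub}+N)$. Gaussian composition therefore gives, in either direction,

$$D_\alpha(\pi_R\|\pi_L),\ D_\alpha(\pi_L\|\pi_R)\le 2\alpha(cW/\gamma)^2.\tag{1}$$

This is the quadratic bound of Inane et al. with its contraction factors bounded by one, normalized for noise variance $2\eta\sigma^2$. It gives a certificate when $W$ is a small enough constant.

### 3.2 Unlearning Performance

Precomputation allows $W$ to be as large as a multiple of $\log S$.

**Theorem 3.1 (Precomputation replaces public data).** *Fix a certificate with $\varepsilon>0$. For $0\le K<T$, let $W_K=W\sqrt{1-K/T}$. There is an $(S,K)$-scheme meeting the certificate for all differentiable $M$-Lipschitz losses, with one query per round and*

$$\log S\le\kappa W_K+C\sqrt{1+W_K},\qquad C=C(\alpha,\varepsilon,c).$$

*Proof sketch.* Each library run scores every private record by the accumulated inner product of its gradients with the run's noise. Records with high scores are gradually removed. The removal weights hedge a call option on each score, which bounds the likelihood ratio of retraining to this run for all requests at once. When the request arrives, rejection sampling selects a stored run. Appendix A gives the full proof.

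**Remark.** The theorem needs no convexity, smoothness or log-Sobolev inequality. It certifies the released model for one mass request. The library depends on the deleted records and must be discarded afterwards.

## 4 Below the Threshold: The Role of Feedback

The gradients at one step depend on the noise at earlier steps. A nonconvex loss can use this feedback to transmit information about the request as fast as Theorem 3.1 permits.

**Theorem 4.1 (Lower bound for all schemes).** *There is an absolute constant $C_0$ with the following property. Fix a certificate, $c$, the product $\eta L>0$, and $\delta>0$. Put $p=\lceil C_0/(\eta L)\rceil$ and fix $\tau\in[0,1/p)$. For every sufficiently large $w$ there is a $T_0$ such that, whenever*

$$T\ge T_0,\qquad \log^6T\le m\le e^{T^{1/10}},\qquad N\ge w^3\text{ is even},\qquad W\ge w,$$

*every $(S,K)$-scheme with $K\le\tau T$ that meets the certificate on all instances with $L$-smooth, $M$-Lipschitz losses satisfies*

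$$\log S\ge(1-\delta)\,\kappa\,w\sqrt{1-p\tau}.$$

*The hard instances have dimension $O(\log^2T)$ and a projected Gaussian initialization, and $\Theta$ is a ball of radius $3M\eta T$. If $N$ divides $n_{\rm pub}$, their public and private empirical distributions can be identical.*

*Proof sketch.* Each private record carries a random field. A message $v$ is encoded by deleting the $k$ records whose fields are largest at $v$. The gradients of those fields point, on average, from the current estimate toward $v$. With logarithmic covariance, this signal keeps its strength as the estimate improves (Appendix B). A smooth loss makes PNGD decode $v$ and then follow a chain of hidden directions specific to $v$. Preprocessing can explore only $O(S)$ chains substantially (Appendix C).

**Corollary 4.2 (The public data threshold).** *Fix a certificate, $c$, $\eta L$ and $\delta\in(0,1/2)$, and let*

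$$n^*=\kappa\,\gamma\,\frac{N M\sqrt{\eta T/2}}{\sigma\log S}.$$

*For all sufficiently large $S$:*

1. *If $n_r\ge(1+\delta)n^*$, an $(S,0)$-scheme meets the certificate.*
2. *Suppose that $n_r\le(1-\delta)n^*$, that $N\ge(4\log S)^3$ is even, that $T$ is large enough in terms of $S$, and that $\log^6T\le m\le e^{T^{1/10}}$. Then every scheme meeting the certificate has $K>\delta T/(2p)$.*

*Proof.* We have $\kappa W=(n^*/n_r)\log S$, so the first claim follows from Theorem 3.1. For the second, apply Theorem 4.1 with accuracy $\delta/3$, $\tau=\delta/(2p)$ and $w=\log S/(\kappa(1-\delta))$. Since $(1-\delta/3)\sqrt{1-\delta/2}>1-\delta$, a scheme with $K\le\tau T$ would give $\log S>\log S$. ∎

In this regime $n^*/N\to\infty$, so $n^*$ is also the asymptotic threshold for $n_{\rm pub}$.

**Computational advantage.** Halving the public data requires squaring the number of precomputed runs, to leading order in the exponent. With a single run, as in ALU, a large constant width already forces nearly $T/p$ rounds. The advantage proved by Inane et al. under strong convexity (their Proposition D.1) is unaffected, but in this regime it cannot extend to all smooth losses by more than a constant factor. When $\eta L\ge C_0$ we have $p=1$, and the two theorems match along the whole curve $\log S\sim\kappa W\sqrt{1-K/T}$.

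## 5 Future Work

The lower bound uses constructed nonconvex losses, and takes $T$ large after fixing $S$. The threshold for convex losses, and its form at moderate $T$, remain open. So does the exact dependence on $K$ when $\eta L<C_0$. The upper bound counts gradient queries and uses a Brownian path within each step. A practical version would also need to control arithmetic and storage.

## 6 Conclusion

For matching PNGD retraining after a mass deletion, the product $n_r\log S$ has a sharp threshold. Above it, a request needs no new gradients. Below it, some smooth losses require a constant fraction of the sequential work of retraining.

## References

- Bourtoule, L., et al. (2021). Machine unlearning. *IEEE S&P*.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Programming*.
- Chien, E., Li, P. (2025). Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068.
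- Chien, E., Wang, H., Chen, Z., Li, P. (2024). Langevin unlearning. *NeurIPS*.
- Freund, Y. (2009). A method for hedging in continuous time. Preprint.
- Fyodorov, Y., Bouchaud, J.-P. (2008). Statistical mechanics of a single particle in a multiscale random potential. *J. Phys. A*.
- Harsha, P., Jain, R., McAllester, D., Radhakrishnan, J. (2007). The communication complexity of correlation. *CCC*.
- Inane, A. M., Quirion, V., Dziugaite, G. K., Mitliagkas, I. (2026). Unlearning with asymmetric sources. arXiv:2605.11170.
- McMullen, P. (1991). Inequalities between intrinsic volumes. *Monatsh. Math.*
- Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Radić, L., Singhal, V., Sanyal, A. (2026). Why forget-only unlearning needs memorization. arXiv:2610.10519.
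- Regehr, M., Kamath, G., Lowy, A. (2026). Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.
- Schalkwijk, J., Kailath, T. (1966). A coding scheme for additive noise channels with feedback I. *IEEE Trans. Inf. Theory*.
- Ullah, E., Mai, T., Rao, A., Rossi, R., Arora, R. (2021). Machine unlearning via algorithmic stability. *COLT*.
- Van Waerebeke, M., Lorenzi, M., Neglia, G., Scaman, K. (2025). When to forget? Complexity trade-offs in machine unlearning. arXiv:2502.17323.
- Yagli, S., Altuğ, Y., Verdú, S. (2018). Minimax Rényi redundancy. arXiv:1701.01103.

---

## A Proof of Theorem 3.1

Throughout the appendices we rescale by $x=\theta/\sqrt{2\eta\sigma^2}$ and $f_i(x)=\ell_i(\theta)/(2\sigma^2)$. Retraining becomes

$$x_{t+1}=\Pi\Big[x_t-\frac1{n_r}\sum_{i\in D\setminus F}\nabla f_i(x_t)+\xi_t\Big].\tag{2}$$

The Lipschitz and smoothness constants become $m$ and $\eta L$.

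It suffices to treat $K=0$. For general $K$, apply that case with horizon $T-K$, run $K$ steps of (2), and use data processing.

### A.1 One distribution for all requests

Let $\xi(t)$, $0\le t\le T$, be a standard Brownian motion, and put $z=\mu\Phi^{-1}(1-c)$. For each private record define

$$g_i(t)=\frac{\nabla f_i(x_{\lfloor t\rfloor})}{n_r},\qquad X_i(t)=\int_0^t\langle g_i,d\xi\rangle,\qquad v_i(t)=\int_0^t|g_i|^2\le\frac{\mu^2t}{T},$$

$$\omega_i(t)=\Phi\bigg(\frac{X_i(t)-z}{\sqrt{\mu^2-v_i(t)}}\bigg)\qquad(t<T).$$

A *library run* draws $x_0$ from the initial law and sets

$$x_{j+1}=\Pi\Big[x_j-\frac1{n_r}\sum_{i\in D}\nabla f_i(x_j)+\int_j^{j+1}\sum_{i\in D_{\rm priv}}\omega_ig_i\,dt+\xi(j+1)-\xi(j)\Big].\tag{3}$$

It uses $T$ queries and does not depend on $F$. Let $Q$ be its law, including the Brownian path. For a request $F$, set

$$u_F=\sum_{i\in D_{\rm priv}}(\mathbf 1_{i\in F}-\omega_i)g_i,\quad A_F=\int_0^T\langle u_F,d\xi\rangle,\quad V_F=\int_0^T|u_F|^2dt,\quad Z_F=e^{A_F-V_F/2}.$$

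The process $u_F$ is bounded and adapted. By Girsanov's theorem, $P_F=Z_FQ$ is a probability measure under which $\xi-\int u_F\,dt$ is a Brownian motion independent of $x_0$. Substituting into (3) gives (2), so the last iterate under $P_F$ has law $\pi_R$. The value $Z_F$ can be computed from a stored run without further queries.

**Lemma A.1.** *For every request $F$, every $\alpha\ge1$ and every $y>0$,*

$$\mathbb E_QZ_F^\alpha\le e^{(\alpha-\sqrt\alpha)W},\qquad P_F\big(\log Z_F>W/2+y\big)\le e^{-2y^2/W}.$$

*Proof.* For a standard normal $G$, let $U(v,x)=\mathbb E(x+\sqrt{\mu^2-v}\,G-z)_+$. Then

$$\partial_vU+\tfrac12\partial_x^2U=0,\qquad \partial_xU(v_i,X_i)=\omega_i,\qquad U(v,x)\ge(x-z)_+,\qquad U(0,0)=\mu\gamma-cz.$$

Itô's formula on $[0,T)$ and continuity at $T$ give

$$(X_i(T)-z)_+\le\mu\gamma-cz+\int_0^T\omega_i\,dX_i .$$

Also $\sum_{i\in F}X_i(T)\le kz+\sum_i(X_i(T)-z)_+$. Since $k=cN$, almost surely

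$$A_F=\sum_{i\in F}X_i(T)-\sum_i\int_0^T\omega_i\,dX_i\le N\mu\gamma=W .$$

Now write

$$Z_F^\alpha=e^{\sqrt\alpha A_F-\alpha V_F/2}\cdot e^{(\alpha-\sqrt\alpha)A_F}.$$

The first factor is a stochastic exponential of mean one, and the second is at most $e^{(\alpha-\sqrt\alpha)W}$. This proves the moment bound.

For the tail, use Markov's inequality with $\sqrt\alpha=1+s$. The logarithm of the probability is at most

$$(s+s^2)W-(2s+s^2)(W/2+y)\le s^2W/2-2sy.$$

Take $s=2y/W$. ∎

### A.2 Selecting a run

Store one ordinary training run and $S-1$ independent library runs. Given $F$, accept each library run with probability $\min(1,Z_Fe^{-\Lambda})$. Output the last iterate of the first accepted run, or of the ordinary run if none is accepted.

Let $\iota=P_F(Z_F>e^\Lambda)$ and $a=\mathbb E_Q\min(Z_F,e^\Lambda)\in[1-\iota,1]$. An accepted run has law $a^{-1}\min(Z_F,e^\Lambda)Q$. This measure lies between $\min(Z_F,e^\Lambda)Q$ and $P_F/(1-\iota)$. No run is accepted with probability $q=(1-ae^{-\Lambda})^{S-1}$. Data processing, convexity and Lemma A.1 give

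$$\begin{aligned}
\mathrm{TV}(\pi_R,\pi_U)&\le\iota+q,\\
e^{(\alpha-1)D_\alpha(\pi_U\|\pi_R)}&\le(1-\iota)^{1-\alpha}+q\,e^{(\alpha-1)D_\alpha(\pi_L\|\pi_R)},\\
e^{(\alpha-1)D_\alpha(\pi_R\|\pi_U)}&\le(1-q)^{1-\alpha}\,\mathbb E_{P_F}\max(1,Z_Fe^{-\Lambda})^{\alpha-1}\\
&\le(1-q)^{1-\alpha}\big(1+e^{(\alpha-\sqrt\alpha)W-(\alpha-1)\Lambda}\big).
\end{aligned}$$

Note that $(\alpha-\sqrt\alpha)/(\alpha-1)=\sqrt\alpha/(1+\sqrt\alpha)$. Choose

$$\Lambda=\kappa W+C'\sqrt{1+W},\qquad S=1+\lceil 2C'(1+W^2)e^\Lambda\rceil,\qquad C'\ge1.$$

Since $\kappa\ge1/2$, we have $\iota\le e^{-2C'^2}$ and $q\le e^{-C'(1+W^2)}$. By (1), the chosen certificate holds once $C'=C'(\alpha,\varepsilon,c)$ is large enough. ∎

## B Encoding a message in a forget set

We first work in a simplified model. Given $w'>0$, maps $g_{i,j}:\mathbb R^r\to\mathbb R^r$ and positive numbers $a_1,\dots,a_J$, the *deletion game* starts at $\hat v_0=0$. For $j=1,\dots,J$ it sets

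$$Y_j=\frac{w'}{\gamma N\sqrt J}\sum_{i\in F}g_{i,j}(\hat v_{j-1})+Z_j,\qquad \hat v_j=\hat v_{j-1}+a_j\frac{Y_j}{|Y_j|},\tag{4}$$

with independent $Z_j\sim\mathcal N(0,I_r)$. All estimates lie in the centered ball $\mathcal B$ of radius $\sum_ja_j$.

**Lemma B.1.** *Fix $c$, $\beta\in(0,1]$ and $\delta\in(0,1)$. Let $w'$ be sufficiently large, and put $R=w'/(2\beta)$. There are $J,r,(a_j),\Delta,C_*$, independent of $N$, with the following property. For every even $N\ge w'^3$ there exist smooth maps $g_{i,j}$, a $5\Delta$-separated set $\mathcal C\subset\mathbb R^r$ of size $\lceil e^{(1-\delta)R}\rceil$, and requests $(F_v)_{v\in\mathcal C}$ such that:*

1. *$|g_{i,j}|\le1$, $\sum_ig_{i,j}=0$, and the first two derivatives of $g_{i,j}$ are bounded by $C_*$ on $\mathcal B$.*
2. *Under request $F_v$, the event $|\hat v_J-v|\le\Delta$ has probability at least*
$$P_*=(1-\delta)\exp\big(-(1+\delta)(1-\beta)^2R\big).$$

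*Proof.* **Parameters.** Let $E_1(t)=\int_1^\infty e^{-\lambda t}\,d\lambda/\lambda$. Then $E_1'(t)=-e^{-t}/t$, and $E_1(t)=\log(1/t)+O(1)$ on $(0,1]$. For $h\in(0,1/2)$ set

$$s_j=h(1+h)^{-j},\quad s_*=hs_J,\quad a_j=\sqrt{s_{j-1}-s_j},\quad\Delta=2\sqrt{s_J},$$

$$V=E_1(2s_*),\qquad r=\Big\lfloor\frac{2Re^{-5h}}{\sqrt{hJV}}\Big\rfloor,\qquad d_*=\frac{2Re^{-5h}}{\sqrt{JrV}} .$$

The sphere $|v|^2=s_0$ contains a $5\Delta$-separated set $\mathcal C_0$ of size at least $((1+h)^{J/2}/10)^{r-1}$. To obtain one, lift a maximal separated subset of the $(r-1)$-dimensional ball to the sphere.

We have $V=J\log(1+h)+O_h(1)$. Hence both

$$\frac{rhJ}{2R}\qquad\text{and}\qquad\frac{r-1}{R}\log\frac{(1+h)^{J/2}}{10}\tag{5}$$

tend to one as $R\to\infty$, then $J\to\infty$, then $h\to0$. Fix $h$ and $J$ so that both are within $\delta/2$ of one for large $R$. All remaining limits are as $R\to\infty$, uniformly in $N$ and $v$. In particular $d_*\sim\sqrt{rh}$.

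**The field.** Let $X(x,s)$ be the centered Gaussian field on $\mathbb R^r\times(0,\infty)$ with covariance $E_1(|x-x'|^2+s+s')$. This is a mixture of the positive semidefinite kernels $e^{-\lambda|x-x'|^2}e^{-\lambda s}e^{-\lambda s'}$. It is smooth, so $X$ has a version with smooth paths. Define

$$\Gamma_j(x)=e^{2s_{j-1}}\sqrt{s_{j-1}}\;\nabla_xX(x,s_{j-1}-s_*).$$

Put $q=(v-x)/\sqrt{s_{j-1}}$. Differentiating the covariance gives

$$\operatorname{Cov}\big(\Gamma_j(x),X(v,s_*)\big)=\phi_j(q):=\frac{2e^{s_{j-1}(1-|q|^2)}}{1+|q|^2}\,q,\tag{6}$$

$$\operatorname{Cov}\Gamma_j(x)\preceq\frac{e^{4h}}{1-h}I\preceq e^{6h}I .$$

In particular $\phi_j(q)=q$ when $|q|=1$.

Give the records the fields $X_1,-X_1,\dots,X_{N/2},-X_{N/2}$, where the $X_l$ are independent copies of $X$. Let $F_v$ consist of the $k$ records whose fields are largest at $(v,s_*)$.

Fix a smooth odd map from $\mathbb R^r$ into the unit ball that is the identity on the ball of radius $e^{-h}$. Define $g_{i,j}$ by applying it to $e^{-5h}\Gamma_j/\sqrt r$, computed from record $i$'s field. If the first or second derivative of $g_{i,j}$ exceeds $C_*$ on $\mathcal B$, replace $g_{i,j}$ by zero. Choose $C_*$ so that this has probability at most $e^{-r}$. The construction is odd in the field, so property 1 holds.

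**The drift at a fixed point.** Fix $x$ and $v$. By Gaussian norm concentration, $g_{i,j}(x)=e^{-5h}\Gamma_j(x)/\sqrt r$ except with probability $e^{-\Omega(r)}$. By Cauchy–Schwarz, the two differ by $e^{-\Omega(r)}$ in expected norm.

Let $F_v'$ be the set of records whose field at $(v,s_*)$ exceeds $\sqrt V\,\Phi^{-1}(1-c)$. Gaussian regression and (6) give

$$\mathbb E\big[\Gamma_j(x)\mathbf 1_{i\in F'_v}\big]=\gamma\,\phi_j(q)/\sqrt V.$$

The sum of $g_{i,j}(x)$ over $F_v'$ is a sum of $N/2$ independent vectors of norm at most two. Its expected distance from its mean is $O(\sqrt N)$. The sets $F_v$ and $F_v'$ differ in $\big||F_v'|-k\big|$ records, which also has expectation $O(\sqrt N)$. Therefore

$$\frac{w'}{\gamma N\sqrt J}\sum_{i\in F_v}g_{i,j}(x)=\beta d_*\phi_j(q)+\mathrm{err}_j(x),\tag{7}$$

where, uniformly in $x$,

$$\mathbb E|\mathrm{err}_j(x)|=O\big(w'N^{-1/2}+w'e^{-\Omega(r)}\big)=o(1).$$

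**An ideal game.** Replace the first equation of (4) by

$$Y_j=d_*\phi_j(q_j)+Z_j,\qquad q_j=(v-\hat v_{j-1})/\sqrt{s_{j-1}} .$$

This process is independent of the fields. We claim that $|v-\hat v_j|^2\to s_j$ in probability. This is exact for $j=0$. If it holds for $j-1$, then $|q_j|\to1$, so

$$|Y_j|^2/r\to1+h,\qquad \big\langle q_j,Y_j/|Y_j|\big\rangle\to\sqrt{h/(1+h)}=a_j/\sqrt{s_{j-1}} .$$

Expanding the square gives $|v-\hat v_j|^2\to s_{j-1}-2a_j^2+a_j^2=s_j$. Thus the ideal game ends within $\Delta$ of $v$ with probability $1-o(1)$. Also, $\frac12\sum_j|d_*\phi_j(q_j)|^2\sim rhJ/2$ in probability.

**Change of measure.** Given the fields, the log-likelihood ratio of the real game to the ideal game, along an ideal path, is

$$\sum_j\Big(\langle u_j,Z_j\rangle-\tfrac12|u_j|^2\Big),\qquad u_j=-(1-\beta)d_*\phi_j(q_j)+\mathrm{err}_j(\hat v_{j-1}).$$

The ideal path is independent of the fields, so the error terms tend to zero in probability. Given the fields and the past, $\langle u_j,Z_j\rangle$ is $\mathcal N(0,|u_j|^2)$. The log-likelihood ratio therefore tends to zero if $\beta=1$, and is $-(1+o(1))(1-\beta)^2rhJ/2$ if $\beta<1$, in probability. By (5), with probability $1-o(1)$ the ideal path ends within $\Delta$ of $v$ and has log-likelihood ratio at least

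$$-\delta/2-(1+\delta)(1-\beta)^2R.$$

By Markov's inequality, there is a realization of the fields for which this event has conditional probability at least $1-\delta/2$ for half of the $v\in\mathcal C_0$. Integrating the likelihood ratio over the event proves property 2 for these $v$. By (5), there are enough of them to form $\mathcal C$. ∎

## C Proof of Theorem 4.1

It suffices to prove the bound with $1-O(\delta)$ in place of $1-\delta$, for small $\delta$. We may assume $S\le e^w$. Set

$$\vartheta=(1-\delta)(1-p\tau),\qquad w'=(1-\delta)w\sqrt\vartheta .$$

Apply Lemma B.1 with $\beta=\alpha^{-1/2}$ for the certificate $D_\alpha(\pi_R\|\pi_U)\le\varepsilon$, and with $\beta=1$ for the other two.

In C.1–C.3, limits are as $T\to\infty$ with these choices fixed. They are uniform in $N$, $n_{\rm pub}$ and $m$.

### C.1 The losses

Define the scales

$$T'=\frac{\vartheta T}J,\quad b=T^{9/10},\quad\lambda=T^{-3/4},\quad A=mT^{2/3},\quad A'=mT^{3/5},\quad B=\log^3T,\quad m_0=\frac m{\log T}.$$

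Write a point as $x=(m_0z,y_1,\dots,y_J,Bu)$. Here $z\in\mathbb R$ is a clock reading, $y_j\in\mathbb R^r$ is a register for round $j$ of the game, and $u\in\mathbb R^d$ with $d=\lceil\log^2T\rceil$. Gradients are taken with respect to $x$. The domain is the ball of radius $3mT$, and $x_0$ is a standard Gaussian projected onto it. Every transition below is a translate and rescaling of a fixed smooth monotone step.

**Clock.** Let $f^{\rm clk}=-(1-1/B)\,m_0^2\,z$.

**Registers.** Let $\rho$ be smooth, equal to the identity on $[0,1]$, constant on $[2,\infty)$, and satisfy $0\le\rho'\le1$. Let $\lambda_j(z)$ be nonincreasing, with

$$\lambda_j(z)=\begin{cases}\lambda,&z\le(j-1)T',\\0,&(j-1)T'+b\le z\le jT'-3b,\\-\lambda,&z\ge jT'-2b.\end{cases}$$

Set

$$f^{\rm reg}=\frac{A^2}2\sum_j\lambda_j(z)\,\rho(|y_j|^2/A^2).$$

This holds each register near zero, releases it, and finally amplifies it.

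Let $\mathrm{rd}$ be a smooth map from $\mathbb R^r$ into the unit ball, equal to $y/|y|$ for $|y|\ge1/2$. Put $\tilde v_j(y)=\sum_{l\le j}a_l\,\mathrm{rd}(y_l/A)\in\mathcal B$.

**Record-specific terms.** Let $\psi_j(z)\in[0,1]$ be supported on $[(j-1)T'+b,\,jT'-3b]$ and equal to one on $[(j-1)T'+2b,\,jT'-4b]$. Set

$$f_i^{\rm own}=m'\sum_j\psi_j(z)\Big\langle g_{i,j}(\tilde v_{j-1}(y)),\frac{y_j}{\sqrt{1+|y_j|^2/A'^2}}\Big\rangle,\qquad m'=\frac{w'n_r}{\gamma N\sqrt{\vartheta T}} .$$

Since $W\ge w$, we have $m'\le(1-\delta)m$.

**Hidden chains.** Let $H=\lfloor(1-\vartheta-3/B)T/p\rfloor$. For each $v\in\mathcal C$, draw independent uniform unit vectors $\zeta_{v,1},\dots,\zeta_{v,H}\in\mathbb R^d$, called *secrets*. We use the following auxiliary functions.

- The gate $\mathrm{key}_v(y)\in[0,1]$ is a smooth function of $\tilde v_J(y)-v$. It equals one when that vector has norm at most $3\Delta/2$, and zero when the norm is at least $2\Delta$. The gates have disjoint closed supports.
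- For $0\le l<H$, let $I_l=[\vartheta T+p(l+1),\,\vartheta T+p(l+2))$, with the last interval extended to $+\infty$. The window $\nu_l(z)\in[0,1]$ equals one on $I_l$ and vanishes at distance at least $p/3$ from it. At most two windows are nonzero at once.
- Let $\chi$ rise from zero at $1/4$ to one at $1/2$, and put
$$\Psi(a,a')=\chi(a)(a+4+2\arctan a')+\chi(a')a'.$$
This function vanishes when $a,a'\le1/4$. Both partial derivatives lie in $[0,C_1/4]$ for an absolute constant $C_1$. Both are at least one when $a\ge1/2$ and $a'\ge-1$.
- The radial cutoff $\mathrm{cut}(u)$ equals one for $|u|\le C_1+1$ and zero for $|u|\ge C_1+2$.

Reading $\langle\zeta_{v,0},u\rangle$ as the constant $1$, set

$$f^{\rm ch}=\frac{B^2}p\,\mathrm{cut}(u)\Big[\frac{|u|^2}2-\sum_v\mathrm{key}_v(y)\sum_{l=0}^{H-1}\nu_l(z)\,\Psi\big(\langle\zeta_{v,l},u\rangle,\langle\zeta_{v,l+1},u\rangle\big)\Big].$$

We call the summand indexed by $(v,l)$ *link $l$ of chain $v$*.

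**The dataset.** Let $f_0=f^{\rm clk}+f^{\rm reg}+f^{\rm ch}$. Private record $i$ has loss $f_0+f_i^{\rm own}$. Public records all have loss $f_0$. If $N$ divides $n_{\rm pub}$, they may instead form copies of the private set. In both cases the record-specific terms sum to zero over $D$, so the retained loss is

$$f_0-\frac1{n_r}\sum_{i\in F}f_i^{\rm own}.\tag{8}$$

**Regularity.** We have $A'\ll A\ll m_0b$ and $B\ll m_0$. The map $y\mapsto y/\sqrt{1+|y|^2/A'^2}$ is 1-Lipschitz and bounded by $A'$. The product rule gives the following global bounds, which define $C_0$.

| Term | Gradient norm | Hessian operator norm |
|---|---|---|
| $f^{\rm clk}$ | at most $m_0$ | $0$ |
| $f^{\rm reg}$ | $O(\lambda A)=o(m)$ | $O(\lambda)$ |
| $f_i^{\rm own}$ | at most $(1+o(1))m'$ | $O(m/A')$ |
| $f^{\rm ch}$ | $O(B)=o(m)$ | at most $C_0/(2p)+o(1)$ |

The constant $C_0$ is absolute. At any point, at most one gate and two links are active, and $|u|\le C_1+2$ on the support. Second derivatives of $f^{\rm ch}$ involving the clock or a register are $O(B/m_0)$. Hence every loss is $m$-Lipschitz and $\eta L$-smooth for large $T$.

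We also record that the second term of (8) has gradient $O(km'/n_r)=O(T^{-1/2})$.

### C.2 Retraining reaches the end of its chain

For a uniform unit vector $\zeta\in\mathbb R^d$ and a fixed unit vector $e$, the spherical cap bound states that

$$\Pr(\langle\zeta,e\rangle\ge t)\le e^{-dt^2/2}\qquad(t\ge0).\tag{9}$$

Call the secrets *nearly orthogonal* if all their pairwise inner products have absolute value at most $\log^{-1/4}T$. By (9), this has probability $1-o(1)$. Define

$$\mathcal E_v=\{x:\ |u|\le C_1+2,\ \langle\zeta_{v,H},u\rangle\ge1/2\}.$$

**Lemma C.1.** *For nearly orthogonal secrets and request $F_v$, we have $\pi_R(\mathcal E_v)\ge(1-2\delta)P_*$ for large $T$.*

*Proof.* **Coupling.** Let $Z_j$ be the sum of the $y_j$-components of $\xi_t$ over $(j-1)T'\le t<jT'$, normalized to be standard Gaussian. Run the game (4) with these $Z_j$. Gaussian densities are bounded, so there is a constant $\iota>0$ with $\Pr(\min_j|Y_j|<\iota)\le\delta P_*$.

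With probability $1-o(1)$, every coordinate of $x_0$ has absolute value at most $\log T$, and every coordinate of every sum of $n$ consecutive noise vectors has absolute value at most $\sqrt n\log T$. We work on the event that these bounds hold, that $\min_j|Y_j|\ge\iota$, and that $|\hat v_J-v|\le\Delta$. It has probability at least $(1-2\delta)P_*$. The rest of the argument is deterministic.

By summation by parts, the same noise bounds hold for sums with monotone weights in $[0,1]$. Each step moves the iterate by at most $2m$, so the projection is never active.

**The clock.** Its increment is $1-1/B$, up to an error

$$O\Big(\frac{\log T}{m_0}+\frac{\lambda A^2}{m_0^2b}+\frac{B^2}{m_0^2}+T^{-1/2}\Big)=o(1/B).$$

The four terms come from the noise, the registers, the chains and the request. Thus every increment lies in $[1-2/B,1]$, and $z_t=t+O(T/B)$.

**The registers.** We prove by induction on $j$ that

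$$\mathrm{rd}(y_{j,t}/A)=Y_j/|Y_j|+o(1)\quad\text{whenever }z_t\ge jT'.\tag{10}$$

*Holding.* Until the clock reads $(j-1)T'+b$, each step multiplies $y_j$ by a factor in $[0,1]$ and adds noise. Hence $|y_j|=O(\sqrt T\log T)=o(A)$. The factor therefore equals $1-\lambda$ while $z\le(j-1)T'$. Since $(1-\lambda)^b=o(1/T)$, only the last $O(b)$ steps matter. This phase ends with $|y_j|=O(\sqrt b\log T)=o(\sqrt T)$.

*Writing.* Until the clock reads $jT'-3b$, the only force on $y_j$ comes from the second term of (8). It has size $O(T^{-1/2})$, so $|y_j|=O(\sqrt T\log T)=o(A')$. By the induction hypothesis and the derivative bound $C_*$, this force is

$$\psi_j(z_t)\,\frac{m'}{n_r}\sum_{i\in F_v}g_{i,j}(\hat v_{j-1})+o(T^{-1/2}).$$

The phase differs from the block defining $Z_j$ by end intervals of length $O(T/B)$. Their noise is $O(\sqrt{T/B}\log T)=o(\sqrt T)$. Also $\sum_t\psi_j(z_t)\sim T'$, and $m'\sqrt{T'}/n_r=w'/(\gamma N\sqrt J)$. So the phase ends with

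$$y_j=\sqrt{T'}\,(Y_j+o(1)).$$

*Amplifying.* From now on, each step multiplies $y_j$ by a factor at least one. Let $\Pi_t$ be the running product of these factors. For the $O(b)$ steps until the clock reads $jT'$, there is no other force. Summation by parts gives

$$y_{j,t}/\Pi_t=\sqrt{T'}\,(Y_j+o(1)).$$

If $|y_j|\le A$ throughout, the factor equals $1+\lambda$ for at least $b$ steps. That is impossible, because $|Y_j|\ge\iota$ and $(1+\lambda)^b\ge\exp(T^{3/20}/2)\gg A$. Since $\Pi_t$ is nondecreasing, the phase ends with $|y_j|\ge(1-o(1))A$ and direction $Y_j/|Y_j|+o(1)$.

*Storing.* Restart the product at this time. Later registers and the gates exert a force $O(T^{-1/2}+B^2/A)=O(T^{-1/2})$ on $y_j$. Together with the noise, this changes $y_{j,t}/\Pi_t$ by $O(\sqrt T\log T)=o(A)$ in total. This proves (10).

Consequently, whenever $z_t\ge\vartheta T$, we have $\tilde v_J(y_t)=\hat v_J+o(1)$. The gate of $v$ then equals one and all other gates vanish. Before that time, all windows $\nu_l$ vanish.

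**The chain.** While the cutoff equals one, the update of $u$ is

$$u_{t+1}=(1-1/p)\,u_t+\frac1p\sum_{l=1}^H\phi_{l,t}\,\zeta_{v,l}+\xi^u_t/B,\qquad\phi_{l,t}\ge0,\quad\sum_l\phi_{l,t}\le C_1.$$

The accumulated noise and initial value have norm $O(p\sqrt d\log T/B)=o(1)$. Hence

$$u_t=\sum_l\omega_{l,t}\zeta_{v,l}+o(1),\qquad\omega_{l,t+1}=(1-1/p)\,\omega_{l,t}+\phi_{l,t}/p,\qquad\omega_{l,0}=0.$$

The coefficients are nonnegative and sum to at most $C_1$. By induction, the iterate stays where the cutoff is identically one. Near orthogonality gives $\langle\zeta_{v,l},u_t\rangle=\omega_{l,t}+o(1)$.

Suppose that $l=0$, or that $\omega_l\ge3/5$ when the clock enters $I_l$. While the clock is in $I_l$, the properties of $\Psi$ give $\phi_{l+1,t}\ge1$. For $l\ge1$ they also give $\phi_{l,t}\ge1$, which maintains $\omega_l\ge3/5$. The clock spends at least $p$ steps in $I_l$, after which

$$\omega_{l+1}\ge1-(1-1/p)^p>3/5.$$

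Since $z_T\ge(1-2/B)T-1$, the last interval also receives at least $p$ steps. Induction gives $\omega_{H,T}\ge3/5$, so $x_T\in\mathcal E_v$. ∎

### C.3 Preprocessing explores few chains

**Lemma C.2.** *Let $C_2=2p/(\delta(1-p\tau))$. For random secrets and a uniform $v\in\mathcal C$, every $(S,K)$-scheme with $K\le\tau T$ satisfies, under request $F_v$,*

$$\mathbb E\,\pi_U(\mathcal E_v)\le C_2S/|\mathcal C|+o(1).$$

*Proof.* Give the scheme the whole construction except the secrets. Treat each preprocessing query, and each later round, as one batch.

Define a restricted oracle with counters $e_{v'}$, $v'\in\mathcal C$, initially zero. It answers a batch using only links $l\le e_{v'}$ of each chain $v'$. It then increments $e_{v'}$ if some point of the batch lies in the support of $\mathrm{key}_{v'}$.

Given the history of this restricted interaction, the secrets $\zeta_{v',l}$ with $l>e_{v'}$ are independent and uniform. Call a query or the final output *lucky* if $|u|\le C_1+2$ and $\langle\zeta_{v',l},u\rangle\ge1/4$ for one of these secrets. There are polynomially many pairs of a point and a secret. By (9), each pair is lucky with probability $e^{-\Omega(\log^2T)}$. So no point is lucky with probability $1-o(1)$.

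On that event, the omitted terms vanish near every queried point, and the true and restricted interactions coincide. The output can then lie in $\mathcal E_v$ only if the final counter satisfies $e_v\ge H$. This requires $e_v\ge H-K$ at the end of preprocessing.

The gates have disjoint supports, so at that time the counters sum to at most $ST$. They are independent of the request. Finally, $H-K\ge T/C_2$ for large $T$, so at most $C_2S$ counters are large enough. ∎

### C.4 Concluding the proof

By Lemmas C.1 and C.2, there are nearly orthogonal secrets and a request $F_v$ with

$$\pi_R(\mathcal E_v)\ge(1-3\delta)e^{-(1+\delta)(1-\beta)^2R},\qquad\pi_U(\mathcal E_v)\le2C_2Se^{-(1-\delta)R}.\tag{11}$$

In what follows, $O(1)$ is independent of $w$.

**The certificate $D_\alpha(\pi_R\|\pi_U)\le\varepsilon$.** Data processing gives

$$\varepsilon\ge\frac\alpha{\alpha-1}\log\pi_R(\mathcal E_v)-\log\pi_U(\mathcal E_v).$$

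Here $\beta=\alpha^{-1/2}$, so $\alpha/(\alpha-1)=1/(1-\beta^2)$. Using (11) and $R=w'/(2\beta)$,

$$\log S\ge\Big(1-\frac{1-\beta}{1+\beta}-2\delta\Big)R-O(1)=\Big(\frac{\sqrt\alpha}{1+\sqrt\alpha}-\delta\sqrt\alpha\Big)w'-O(1).$$

**The other two certificates.** Each implies $\mathrm{TV}(\pi_R,\pi_U)\le1-c_\varepsilon$ for some $c_\varepsilon>0$. For the Rényi certificate, this follows from $\mathrm{KL}\le D_\alpha$ and the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. Here $\beta=1$. For $\delta\le c_\varepsilon/6$, the first bound in (11) forces $\pi_U(\mathcal E_v)\ge c_\varepsilon/2$. The second then gives

$$\log S\ge(1-\delta)w'/2-O(1).$$

In all cases $w'=(1-\delta)^{3/2}w\sqrt{1-p\tau}$. Taking $w$ large absorbs the additive constant and gives $\log S\ge(1-O(\delta))\,\kappa\,w\sqrt{1-p\tau}$. ∎
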